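# Unbounded Lipschitz Margins in LMI Observer Design via Linear Coordinate Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest Lipschitz constant admitted by the observer LMI of Abbaszadeh and Marquez depends on the state coordinates, and so does the Lipschitz constant of the plant. In this paper we determine all globally Lipschitz systems, with any number of outputs, for which linear changes of coordinates make this LMI succeed for every multiple of the nonlinearity and every decay rate. Whenever some transformations do so, diagonal scalings by powers of one parameter, in one fixed basis, do so as well. The admissible powers are characterized by a rank condition, a triangularity condition and an inequality between two Newton polygons. We then find the worst-case $H_\infty$ cost. All these systems lie in a larger class, on which a subspace recursion reaches zero in a finite number $\ell$ of steps. In that class, when the nonlinearity is multiplied by $R$, an LMI gives a constant gain with attenuation level $O(R^{E_\ell})$, where $E_\ell=1,3,5,9,14,21,\dots$ grows like $3^{\ell/3}$. For every $\ell$ there is a system on which no observer has a smaller exponent.

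## 1 Introduction

Observer design for Lipschitz systems goes back to Thau [2], who compared the Lipschitz constant with the solution of a Lyapunov equation. Raghavan and Hedrick [3] gave a design procedure and noticed that it may succeed after a state transformation when it fails before. Rajamani [4] related the problem to an $H_\infty$ norm, and Rajamani and Cho [5] used transformations in connection with the distance to unobservability. Abbaszadeh and Marquez [1] wrote Thau's condition as an LMI in which the admissible Lipschitz constant is maximized and traded against disturbance attenuation. They read its excess over the actual constant as a robustness margin. In their robot example, a diagonal scaling taken from [3] raises the admissible constant from $0.4472$ to $2.4177$ and lowers the actual one from $3.33$ to $0.083$. The choice of transformation is left to the designer. We ask when this improvement can be continued without limit, and at what cost.

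Sufficient conditions come from high-gain theory. The single-output triangular form was treated by Gauthier, Hammouri and Othman [7]. Multi-output forms were given by Bornard and Hammouri [8], Shim, Son and Seo [9], and Hammouri, Bornard and Busawon [10]. As Astolfi and Praly note [11], the multi-output conditions are only sufficient. Structured LMIs such as those of [6] test one given bound on the nonlinearity. In the dual problem of state feedback, Willems and Willems [12] and Wei [13] studied uncertainty structures that can be tolerated at any size. To our knowledge, none of this work determines what can be reached by changing coordinates in a test that sees only the Lipschitz constant. The noise sensitivity of high-gain observers is well documented [14], but we know of no sharp growth law for multi-output systems.

Our main result, Theorems 1 and 2, is a necessary and sufficient condition for the LMI of [1] under linear transformations. No structure is assumed for the nonlinearity or the transformation. The boundary is delicate: in a family with two coupled chains of integrators, the margin is unbounded when the second chain has length at most six, and not when it has length seven or more. Theorems 3 and 4 give the exact worst-case exponent of the attenuation level over a larger class. It can be exponential in the state dimension, whatever observer is used.

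Section 2 states the problem and Section 3 solves it. Section 4 constructs the $H_\infty$ observer, and Section 5 shows that its exponent cannot be improved. Section 6 contains examples.

## 2 Preliminaries and Problem Statement

We study the system and observer

$$\dot x=Ax+R\,\Phi(x,u),\qquad y=Cx,\tag{1}$$

$$\dot{\hat x}=A\hat x+R\,\Phi(\hat x,u)+L(y-C\hat x).\tag{2}$$

Here $x\in\mathbb R^n$, the input $u$ is known, and $R\ge1$ sets the size of the nonlinearity. The map $\Phi$ is continuous and globally Lipschitz in $x$, uniformly in $u$. We assume $m=\dim\ker C\ge1$ and put $e=x-\hat x$. The Euclidean norm is $|\cdot|$ and the unit vectors are $\mathbf e_a$. The letter $c$ denotes positive constants that may change from line to line.

For invertible $T$, let $\gamma(T)$ be the Lipschitz constant of $\Phi$ in the coordinates $Tx$. If $\mathcal J$ is the bounded set of Jacobians $\partial_x\Phi$ at points of differentiability, then

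$$\gamma(T)=\sup_{J\in\mathcal J}\|TJT^{-1}\|.$$

Let $\gamma^*_\beta(T)$ be the maximum admissible Lipschitz constant of [1, Theorems 1 and 3] in the same coordinates, with decay rate $\beta\ge0$. With $Q=T^TT$, it is the supremum of the $g>0$ for which

$$A^TP+PA+2\beta P-C^TF^T-FC+Q<0,\qquad 0<2gP<Q\tag{3}$$

has a solution $P,F$. It is zero if there is no such $g$. If (3) holds with $g\ge R\gamma(T)$, then (2) with $L=P^{-1}F$ converges at rate $\beta$. The robustness margin is $\gamma_\beta^*(T)-R\gamma(T)$.

**Definition 1.** The system is *scalable* if for every $R\ge1$ and $\beta\ge0$ there is an invertible $T$ with $\gamma^*_\beta(T)>R\gamma(T)$.

Our problem is to find all scalable systems. Two facts will be used.

- Dividing $P,F$ by $1-\beta/g$ shows that $\gamma^*_\beta(T)\ge\gamma_0^*(T)-\beta$.
- If the norms $|Tx|$ and $|T'x|$ agree within a factor $a$, then the induced matrix norms agree within $a^2$. Multiplying $P,F$ by $a^2$ shows that $\gamma_0^*(T)$ and $\gamma_0^*(T')$ agree within $a^4$.

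We also need an inequality resembling the Hautus test of Russell and Weiss [19].

***Lemma 1.*** *Let $g=\gamma_0^*(T)$. For $x\in\ker C$ and $\omega\ge0$,*

$$|T(\omega I-A)x|\ge\max\{g,\,2\sqrt{g\omega}\}\,|Tx|.$$

**Proof:** It suffices to treat any $g$ for which (3) holds with $\beta=0$. Put $v=(\omega I-A)x$ and $|x|_P^2=x^TPx$. Then (3) gives

$$|Tx|^2\le2|x|_P|v|_P-2\omega|x|_P^2 .$$

The right side is at most $2|x|_P|v|_P\le|Tx||Tv|/g$. For $\omega>0$ it is also at most $|v|_P^2/(2\omega)\le|Tv|^2/(4g\omega)$. △

**Remark 1.** We use the LMI of [1] as stated there, and none of its numerical values. For Example 1 of [1], Lemma 1 with $x=\mathbf e_1$ and $\omega=1$ gives $\gamma_0^*(I)\le1/2$, so the reported value $1.1933$ cannot be correct.

## 3 Maximizing the Margin over the Coordinates

### 3.1 Reduction to Diagonal Scalings

Given a basis of $\mathbb R^n$ and real *weights* $r_1,\dots,r_n$, write the system in that basis and put

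$$T_\kappa=\operatorname{diag}(\kappa^{-r_1},\dots,\kappa^{-r_n}).$$

The next theorem shows that no other transformations are needed. It is analogous to the Hilbert–Mumford reduction to one-parameter subgroups [20].

***Theorem 1.*** *The following are equivalent.*

1. *The system is scalable.*
2. *For every $R\ge1$, $\ \sup_T\,[\gamma_0^*(T)-R\gamma(T)]=\infty$.*
3. *There are a basis, weights and $c,\eta>0$ such that $\gamma_0^*(T_\kappa)\ge c\kappa$ and $\gamma(T_\kappa)=O(\kappa^{1-\eta})$ as $\kappa\to\infty$.*

**Proof:** Statement 3 implies statement 1 because $\gamma_\beta^*\ge\gamma_0^*-\beta$.

Assume statement 1. For any $\beta$, take a solution of (3) with $g>2R\gamma(T)$, and choose $T'$ with $T'^TT'=Q+2\beta P$. The same $P,F$ show that $\gamma_0^*(T')\ge g+\beta$. Since $Q\le T'^TT'\le(1+\beta/g)Q$,

$$R\gamma(T')\le(1+\beta/g)R\gamma(T)\le(g+\beta)/2 .$$

The margin at $T'$ is thus at least $\beta/2$, which proves statement 2.

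Assume statement 2. We derive statement 3 in three steps.

*Step 1: a curve of solutions.* Choose $J_1,\dots,J_k\in\mathcal J$ forming a basis of the span of $\mathcal J$. For each $R\ge1$ there are $g,T,P,F$ satisfying (3) with $\beta=0$, together with

$$g\ge R,\qquad J_i^TQJ_i\le(g/R)^2Q\quad(1\le i\le k).$$

These conditions are semialgebraic. We use two standard facts [15]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a half-line is eventually continuous and monotone, and is either eventually zero or asymptotic to a nonzero multiple of a power.

Select $g,T,P,F$ semialgebraically in $R$. As $g\to\infty$, we may take $\kappa=g$ as the parameter. For some $\eta\in(0,1)$ and all large $\kappa$, the matrices $T(\kappa),P(\kappa),F(\kappa)$ then satisfy (3) with $g=\kappa$, $\beta=0$, and

$$J_i^TQ(\kappa)J_i\le\kappa^{2-2\eta}Q(\kappa).\tag{4}$$

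*Step 2: the basis.* For each $x\ne0$ there are a number $r(x)$ and a vector $\lambda(x)\ne0$ with

$$T(\kappa)x=\kappa^{-r(x)}(\lambda(x)+o(1)).$$

The sets $\{x:r(x)\ge\rho\}\cup\{0\}$ are nested subspaces. Take a basis $b_1,\dots,b_n$ containing a basis of each of them, and put $r_a=r(b_a)$.

The vectors $\lambda(b_a)$ belonging to one weight $\rho$ are linearly independent. Otherwise a nontrivial combination of the corresponding $b_a$ would have $r>\rho$, contrary to the choice of basis. Hence the $n$ functions $\tau\mapsto\tau^{-r_a}\lambda(b_a)$ are linearly independent on $[1,2]$.

*Step 3: averaging.* Let $\bar Q(\kappa)=\int_1^2Q(\tau\kappa)\,d\tau$, and define $\bar P,\bar F$ likewise. By linearity they satisfy (3) with $g=\kappa$, and (4) with an extra factor $4$. Moreover,

$$\kappa^{r_a+r_{a'}}\,b_a^T\bar Q(\kappa)b_{a'}\longrightarrow\int_1^2\tau^{-r_a-r_{a'}}\lambda(b_a)^T\lambda(b_{a'})\,d\tau .$$

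By Step 2 the limit is a positive definite Gram matrix. The norm defined by $\bar Q(\kappa)$ therefore agrees with $|T_\kappa x|$ within a factor independent of $\kappa$. It follows that $\gamma_0^*(T_\kappa)\ge c\kappa$ and $\|T_\kappa J_iT_\kappa^{-1}\|=O(\kappa^{1-\eta})$. Every $J\in\mathcal J$ is a combination of the $J_i$ with bounded coefficients, so $\gamma(T_\kappa)=O(\kappa^{1-\eta})$. △

### 3.2 The Admissible Weights

Fix a basis and weights. Put $r(x)=\min\{r_a:x_a\ne0\}$ and $r(0)=+\infty$. For $x\neq0$ we have $|T_\kappa x|\asymp\kappa^{-r(x)}$.

Let the columns of $K$ be a basis of $\ker C$, let $M(s)=(sI-A)K$, and form

$$\begin{bmatrix}M(s)\\K\end{bmatrix}.$$

Give row $a$ of each block the weight $r_a$. For an $m\times m$ minor $\Delta(s)$, let $r(\Delta)$ be the sum of the weights of its rows. For $i=0,1$ define

$$N_i(t)=\max\{t\deg\Delta-r(\Delta):\ \Delta\not\equiv0\text{ uses exactly }i\text{ rows of the lower block}\}.$$

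These convex piecewise linear functions are the support functions of two Newton polygons. They do not depend on the choice of $K$.

***Theorem 2.*** *The system is scalable if and only if there are a basis and weights such that*

- *(C1) $r(Ax)\le r(x)-1$ for every nonzero $x\in\ker C$;*
- *(C2) $N_0(t)-N_1(t)\ge(t+1)/2$ for every $t\ge1$;*
- *(C3) the component $\Phi_a$ depends on $x_b$ only if $r_b<r_a+1$.*

*More precisely, for a given basis and weights, $\liminf_{\kappa\to\infty}\gamma_0^*(T_\kappa)/\kappa>0$ is equivalent to (C1) and (C2) together. The bound $\gamma(T_\kappa)=O(\kappa^{1-\eta})$ for some $\eta>0$ is equivalent to (C3).*

**Proof:** By Theorem 1 it is enough to prove the last two assertions. The one about (C3) holds because the $(a,b)$ entry of $T_\kappa JT_\kappa^{-1}$ is $\kappa^{r_b-r_a}J_{ab}$.

*Necessity.* Suppose $\gamma_0^*(T_\kappa)\ge c\kappa$. Lemma 1 with $\omega=0$ gives (C1).

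Fix $t\ge1$ and put $\mathcal A=T_\kappa M(\kappa^t)$ and $\mathcal B=T_\kappa K$. Lemma 1 gives $\mathcal A^T\mathcal A\ge c\kappa^{t+1}\mathcal B^T\mathcal B$. Write

$$\det(\mathcal A^T\mathcal A+\epsilon\mathcal B^T\mathcal B)=p_0+p_1\epsilon+\cdots .$$

Then

$$p_1/p_0=\operatorname{tr}[(\mathcal A^T\mathcal A)^{-1}\mathcal B^T\mathcal B]=O(\kappa^{-t-1}).$$

By the Cauchy–Binet formula, $p_i$ is the sum of $\Delta(\kappa^t)^2\kappa^{-2r(\Delta)}$ over the minors defining $N_i$. So $p_i\asymp\kappa^{2N_i(t)}$, and (C2) follows.

*Sufficiency.* Assume (C1) and (C2). Call real rational matrices $(Y,Z)$ a *pair* if

$$Y(s)(sI-A)+Z(s)C=I.\tag{5}$$

The degree of a rational function is that of its numerator minus that of its denominator, with $\deg0=-\infty$. Call a pair *good at $t$* if

$$t\left(\deg Y_{ba}+\tfrac12\right)\le r_b-r_a-\tfrac12\qquad\text{for all }a,b.\tag{6}$$

We find a good pair for each frequency band $|s|\approx\kappa^t$, join these pairs, and replace the result by a constant gain.

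*Step 1: low frequencies.* Suppose $Cx=0$ and $(Ax)_a=0$ whenever $r_a\le r_b-1$. Then $x_b=0$ by (C1). Hence there are constant matrices with

$$I=\Theta A+\Xi C,\qquad \Theta_{ba}=0\ \text{ unless }\ r_a\le r_b-1 .$$

The matrix $\Theta$ is nilpotent, and $I-s\Theta=-\Theta(sI-A)+\Xi C$. Therefore

$$Y_0=-\sum_{j\ge0}s^j\Theta^{j+1},\qquad Z_0=(I-s\Theta)^{-1}\Xi$$

is a polynomial pair. It has $\deg (Y_0)_{ba}\le r_b-r_a-1$, so it is good at $1$. Its existence also shows that $(A,C)$ is observable.

*Step 2: higher frequencies.* Suppose $N_0(t)$ is attained by the rows $\mathcal I$ of $M$. Let $Y$ have the columns of $KM_{\mathcal I}^{-1}$ in the positions $\mathcal I$ and zeros elsewhere. Then $Y(sI-A)K=K$, so (5) holds for some $Z$.

For $a\in\mathcal I$, Cramer's rule gives $Y_{ba}=\Delta/\det M_{\mathcal I}$, where $\Delta$ is obtained by replacing row $a$ of $M$ by row $b$ of $K$. Thus

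$$t\deg Y_{ba}\le N_1(t)-N_0(t)+r_b-r_a ,$$

and (C2) shows that this pair is good at $t$. Also, the pair $((sI-A)^{-1},0)$ is good at all large $t$.

Since $N_0$ has finitely many linear pieces, we obtain $1=t_0<t_1<\dots<t_q$ and pairs $(Y_j,Z_j)$, $0\le j\le q+1$, all independent of $\kappa$. The first is the polynomial pair. For $1\le j\le q$, pair $j$ is good at both $t_{j-1}$ and $t_j$. The last is the resolvent pair and is good at $t_q$.

*Step 3: joining the pairs.* Let $\chi$ be a monic common denominator of all these matrices. Multiplying it by a power of $s$, assume that its degree $d$ exceeds the absolute value of the degree of every nonzero entry. Put $\omega_j=\kappa^{t_j}$ and

$$\psi_j(s)=\Big(1-\frac{\chi(s)}{(s+2\omega_j)^d}\Big)^d\quad(0\le j\le q),\qquad\psi_{-1}=0,\quad\psi_{q+1}=1 .$$

Define

$$(Y,Z)=\sum_{j=0}^{q+1}(\psi_j-\psi_{j-1})(Y_j,Z_j).$$

This is a pair, and it is strictly proper by the choice of $d$. For $j\ge0$, the function $1-\psi_j$ contains the factor $\chi$. Since $Y_0,Z_0$ are polynomial, $Y$ and $Z$ have poles only at the points $-2\omega_j$.

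On the line $\operatorname{Re}s=-\kappa$ we have $|s+2\omega_j|\asymp|s|+\omega_j$, uniformly for large $\kappa$. Consequently

$$|\psi_j|\le c\min\{1,(\omega_j/|s|)^d\},\qquad|1-\psi_j|\le c\min\{1,(|s|/\omega_j)^d\}.$$

An entry of $Y_j$ of degree $\delta$ is $O(|s|^\delta)$ on this line. For $1\le j\le q$, its contribution to $Y$ has squared $L_2$ norm on the line at most

$$c\int_\kappa^\infty\sigma^{2\delta}\min\{\sigma/\omega_{j-1},\,1,\,\omega_j/\sigma\}^{2d}\,d\sigma\le c\max\{\omega_{j-1}^{2\delta+1},\omega_j^{2\delta+1}\}.$$

No logarithm appears, because $\delta$ is an integer. For $j=0$ we have $\delta\ge0$ and the bound is $c\,\omega_0^{2\delta+1}$. For $j=q+1$ we have $\delta\le-1$ and the bound is $c\,\omega_q^{2\delta+1}$.

By (6), every such bound for the entry $(b,a)$ is $O(\kappa^{2r_b-2r_a-1})$. All poles lie to the left of the line, so the $H_2$ norm obeys the same estimate. Hence $\bar Y=T_\kappa YT_\kappa^{-1}$ satisfies

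$$\|\bar Y\|_{H_2}^2=O(1/\kappa).\tag{7}$$

*Step 4: a constant gain.* Put $\bar A=T_\kappa AT_\kappa^{-1}$, $\bar C=CT_\kappa^{-1}$ and $\bar Z=T_\kappa Z$. By (5), the impulse responses satisfy

$$\dot{\bar Y}=\bar Y\bar A-\bar Z\bar C,\qquad\bar Y(0)=I .$$

Since $(\bar A,\bar C)$ is observable, linear quadratic theory [16] applies. For each $\epsilon>0$, the minimum of $\|\bar Y\|_{H_2}^2+\epsilon\|\bar Z\|_{H_2}^2$ over solutions of this equation is attained by a feedback $\bar Z=\bar Y\bar L$, with $\bar A_L=\bar A-\bar L\bar C$ Hurwitz.

Choose $\epsilon$ so that the second term is at most $1/\kappa$ for the pair of Step 3. By (7), the solution of $\bar A_L^T\bar P+\bar P\bar A_L=-I$ has

$$\operatorname{tr}\bar P=\|(sI-\bar A_L)^{-1}\|_{H_2}^2=O(1/\kappa).$$

In the new coordinates, $2\bar P$ and $2\bar P\bar L$ therefore solve (3) with $\beta=0$ and $g=c\kappa$. △

**Remark 2.** Consider a chain of integrators measured at its first state, with weights increasing in equal steps $\delta\ge1$. Then $T_\kappa AT_\kappa^{-1}=\kappa^\delta A$, so $\gamma_0^*(T_\kappa)=\kappa^\delta\gamma_0^*(I)$. For a direct sum of pairs $(A,C)$, the value $\gamma_0^*$ is at least the smallest value among the summands. Equal steps along each chain are the classical high-gain choice [7, 8]. Condition (C2) says how far one may depart from it, and Example 3 shows that a departure can be necessary.

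## 4 $H_\infty$ Observer for Large Lipschitz Constants

We now add a disturbance and a controlled output, as in [1]:

$$\dot x=Ax+R\,\Phi(x,u)+Bw,\qquad y=Cx+Dw,\qquad z=He.\tag{8}$$

By an *observer* we mean any causal map from $(u,y)$ to $\hat x$. It has *attenuation level* $\mu$ if, for some finite function $c_0$,

$$\int_0^t|z|^2\le c_0(x(0))+\mu^2\int_0^t|w|^2\tag{9}$$

for all $t$, all inputs and all locally square integrable $w$.

For a subspace $\mathcal K$, let $\mathcal D(\mathcal K)$ be the span of all differences $\Phi(x+e,u)-\Phi(x,u)$ with $e\in\mathcal K$. Define

$$\mathcal K_0=\ker C,\qquad\mathcal K_{l+1}=\{x\in\mathcal K_l:\ Ax\in\mathcal K_l+\mathcal D(\mathcal K_l)\}.$$

The *depth* is the first $\ell$ with $\mathcal K_\ell=0$, if there is one. It is then at most $m$. This recursion adapts the invariant subspace algorithm of geometric control. Subspace conditions for tolerating large uncertainty go back to [12]; our concern here is the size of $\mu$.

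***Proposition 1.*** *Every scalable system has finite depth.*

**Proof:** Otherwise some subspace $0\ne\mathcal K\subset\ker C$ satisfies $A\mathcal K\subset\mathcal K+\mathcal D(\mathcal K)$. Take the basis and weights of Theorem 2, and choose $x\in\mathcal K$ minimizing $\rho=r(x)$. By (C3), all components of weight at most $\rho-1$ vanish on $\mathcal K+\mathcal D(\mathcal K)$. By (C1), one such component of $Ax$ is nonzero. △

Define integers by

$$f(0)=1,\qquad f(l)=1+\max_{1\le a\le l}a\,f(l-a),\qquad E_\ell=f(\ell+1)-2.\tag{10}$$

Thus $E_1,E_2,\ldots=1,3,5,9,14,21,32,\dots$ Clearly $f(l+3)\ge3f(l)$. Unrolling (10) and using $a\le3^{a/3}$ for positive integers $a$ gives $f(l)\le\sum_{j=0}^l3^{j/3}$. Hence $E_\ell\asymp3^{\ell/3}$.

Let $\Pi_l$ and $\Gamma_l$ be the orthogonal projectors with kernels $\mathcal K_l$ and $\mathcal K_l+\mathcal D(\mathcal K_l)$, respectively. Put $\gamma=\gamma(I)$.

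***Theorem 3.*** *Let (8) have finite depth $\ell$, and fix $\beta\ge0$. There is a constant $\bar c$, independent of $R$, such that for every $R\ge1$ and $\mu=\bar cR^{E_\ell}$ the LMI*

$$\begin{bmatrix}\Omega&P&PB-FD\\P&-\sum_{l=0}^\ell\tau_l\Gamma_l&0\\B^TP-D^TF^T&0&-\mu^2I\end{bmatrix}<0,\tag{11}$$

$$\Omega=A^TP+PA+2\beta P-C^TF^T-FC+H^TH+R^2\gamma^2\sum_{l=0}^\ell\tau_l\Pi_l,$$

*has a solution $P>0$, $F$, $\tau_l>0$. With $L=P^{-1}F$, the observer (2) has decay rate $\beta$ and attenuation level $\mu$.*

**Proof:** Let $v=R[\Phi(x,u)-\Phi(\hat x,u)]$. Moving $\hat x$ by $(I-\Pi_l)e\in\mathcal K_l$ does not change $\Gamma_lv$, so $|\Gamma_lv|\le R\gamma|\Pi_le|$. Applying (11) to $(e,v,w)$ then gives

$$\tfrac{d}{dt}(e^TPe)+2\beta e^TPe+|z|^2\le\mu^2|w|^2 ,$$

which proves the last assertion. It remains to show that infeasibility at a level $\mu>0$ forces $\mu=O(R^{E_\ell})$. Below, $\|\cdot\|$ is the Frobenius norm, and constants depend on neither $R$ nor $\mu$.

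*Step 1: a dual certificate.* Make (11) homogeneous by giving $H^TH$ and $\mu^2I$ a common positive multiplier. By the projection lemma [17], a suitable $F$ exists exactly when the quadratic form without $F$ is negative definite on $\{e=0\}$ and on $\{Ce+Dw=0\}$. The first condition holds because $\Gamma_\ell=I$.

If the second cannot be met, the theorem of alternatives for strict LMIs [18] gives a nonzero positive semidefinite multiplier supported on $\{Ce+Dw=0\}$. Factoring it, we obtain matrices $X,V,W$, not all zero, with

$$CX+DW=0,\qquad\|\Gamma_lV\|\le R\gamma\|\Pi_lX\|,\qquad\mu\|W\|\le\|HX\|,\tag{12}$$

$$UX^T+XU^T\ge0,\qquad\text{where }U=(A+\beta I)X+V+BW.\tag{13}$$

By (12), $X\ne0$. Apply an orthogonal change of columns, and delete from all three matrices the columns in which $X$ vanishes, so that $X$ has full column rank. This preserves (12) and (13).

If a row vector $p$ has $pX=0$, then semidefiniteness in (13) gives $pUX^T=0$, hence $pU=0$. Therefore

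$$U=XS,\qquad S+S^T\ge0 .$$

Normalize $\|X\|=1$, and put $\nu=\|W\|$ and $d_l=\|\Pi_lX\|$. By (12), it suffices to prove $\nu\ge cR^{-E_\ell}$. We may assume $\nu\le1$, so that $\|XS\|\le cR$.

*Step 2: an interpolation inequality.* The subspace $\mathcal K_{l+1}$ is the common kernel of $\Pi_l$ and $\Gamma_l(A+\beta I)$. So $\Pi_{l+1}$ is a sum of fixed left multiples of these two matrices. Since $\Gamma_l=\Gamma_l\Pi_l$,

$$\Gamma_l(A+\beta I)X=\Gamma_l\Pi_lXS-\Gamma_lV-\Gamma_lBW .$$

As in the proof of the Landau–Kolmogorov inequalities, we smooth by $G=(I+S/\omega)^{-1}$, with $\omega\ge1$. This matrix is a contraction, and $SG=\omega(I-G)$. Hence

$$\|\Pi_{l+1}XG^{l+1}\|\le c\big(\omega\|\Pi_lXG^l\|+Rd_l+\nu\big).$$

Also $d_0\le c\nu$ by (12), and $\|X-XG^l\|\le l\|XS\|/\omega$. By induction, for $0\le l\le\ell$ and all $\omega\ge1$,

$$d_l\le c_1\Big(\frac R\omega+\omega^l\nu+R\sum_{j<l}\omega^{l-1-j}d_j\Big).\tag{14}$$

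*Step 3: descent.* Suppose that

$$d_l\ge cR^{1-f(\ell-l)}.\tag{15}$$

This holds for $l=\ell$, since $d_\ell=1$. Take $\omega=c_2R^{f(\ell-l)}$, with $c_2\ge1$ so large that $d_l\ge2c_1R/\omega$. Then one of the other terms in the parentheses of (14) is at least $R/((l+1)\omega)$. By (10), either

$$\nu\ge cR^{1-(l+1)f(\ell-l)}\ge cR^{-E_\ell},$$

or some $j<l$ satisfies

$$d_j\ge cR^{-(l-j)f(\ell-l)}\ge cR^{1-f(\ell-j)} .$$

The second alternative is (15) with a smaller index. It can occur at most $\ell$ times, so the first eventually occurs. △

## 5 The Limit of Combined Performance

Theorem 3 bounds the trade-off between the two objectives of [1] as the Lipschitz constant grows. Its exponent is the best possible in terms of the depth.

***Theorem 4.*** *For every $\ell\ge1$ there is a system (8) of depth $\ell$ with $n\le4\ell+2$, $B=0$, $D=I$ and $H=I$ such that, for every $R\ge1$, every observer has attenuation level at least $R^{E_\ell}$.*

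**Proof:** By (10) there are positive integers with $a_1+\dots+a_k=\ell+1$ such that the sequence

$$\omega_1=R,\qquad\omega_{j+1}=R\,\omega_j^{a_j}$$

ends with $\omega_{k+1}=R^{f(\ell+1)}$. We use complex states, each counted as two real ones, and inputs $u_j,u_j'$ in the closed unit disc:

$$\begin{aligned}\dot\xi_{j,0}&=\xi_{j,1}+Ru_j'\,\xi_{j+1,a_{j+1}}&&(1\le j<k),\\ \dot\xi_{j,b}&=\xi_{j,b+1}&&(1\le j\le k,\ 1\le b<a_j),\\ \dot\xi_{j,a_j}&=Ru_j\,\xi_{1,a_1}&&(1\le j\le k).\end{aligned}\tag{16}$$

The measured states are $\xi_{1,0},\dots,\xi_{k-1,0}$ and $\xi_{k,1}$. The real dimension is $2(\ell+k)\le4\ell+2$.

List the $\ell+1$ coordinates

$$\xi_{k,1},\dots,\xi_{k,a_k},\ \xi_{k-1,1},\dots,\xi_{k-1,a_{k-1}},\ \dots,\ \xi_{1,a_1}.$$

The first $l+1$ of them vanish on $\mathcal K_l$, by induction on $l$. Within a chain this follows from the second line of (16). Between chains it follows from the first line, whose nonlinear term has zero increments once $\xi_{j+1,a_{j+1}}$ vanishes. So the depth is at most $\ell$.

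Now consider the curve $x(t)$ given by

$$\xi_{j,0}=0,\qquad\xi_{j,b}=R\,(i\omega_j)^{b-a_j-1}\exp(i\omega_jt)\quad(b\ge1).$$

It has

$$|\xi_{1,a_1}|=1,\qquad|\dot\xi_{j,a_j}|=R,\qquad|\xi_{j,1}|=R^2/\omega_{j+1}.$$

For $j<k$ the last quantity equals $R|\xi_{j+1,a_{j+1}}|$. Hence both $x$ and $-x$ solve (16), with the same inputs of modulus one. Moreover $|x|\ge1$ and $|Cx|=R^{-E_\ell}$.

Give the trajectories $\pm x$ the disturbances $\mp Cx$. Both produce $y=0$, hence the same estimate $\hat x$. Since $|x-\hat x|^2+|x+\hat x|^2\ge2$, adding the two instances of (9) gives

$$2t\le c_0(x(0))+c_0(-x(0))+2\mu^2R^{-2E_\ell}\,t .$$

Letting $t\to\infty$ gives $\mu\ge R^{E_\ell}$. Finally, $E_\ell$ is strictly increasing, so Theorem 3 excludes a depth below $\ell$. △

**Remark 3.** Exponentially large exponents occur for scalable systems too. In (16) take all $a_j=4$, and replace $\xi_{j+1,4}$ by $\xi_{j+1,3}$ in the first line. Give $\xi_{j,b}$ the weight $4^{j-1}(b-4)$. Then (C3) holds, and $\gamma_0^*(T_\kappa)\ge c\kappa$ by Remark 2, so the system is scalable. The same curve with $\omega_j=R^{2^{j-1}}$ is a solution, with $|u_j|=1$ and $|u_j'|=1/R$. Every observer therefore has $\mu\ge R^{2^{k+1}-1}$, although $n=10k-2$.

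## 6 Illustrative Examples

**Example 1.** For the flexible joint robot of [1], $\ker C$ is spanned by $\mathbf e_3$ and $\mathbf e_4$, and

$$A\mathbf e_3=48.6\,\mathbf e_2-19.5\,\mathbf e_4,\qquad A\mathbf e_4=\mathbf e_3,\qquad\Phi=-3.33\sin(x_3)\,\mathbf e_4 .$$

The weights $(0,0,1,2)$ satisfy (C1) and (C3). For $t\ge1$ we find $N_0=2t-3$ and $N_1=t-3$, so (C2) holds. The margin can thus be made arbitrarily large.

**Example 2.** Finite depth does not imply scalability. Take

$$\dot x_1=x_2+R\sin x_4,\quad\dot x_2=x_3,\quad\dot x_3=0,\quad\dot x_4=R\sin x_3,\qquad y=(x_1,x_4).$$

The depth is $2$, so Theorem 3 gives an observer for every $R$ and $\beta$. However, $\mathbf e_1\mathbf e_4^T$ and $\mathbf e_4\mathbf e_3^T$ are Jacobians, and their product maps $\mathbf e_3$ to $\mathbf e_1$. Applying Lemma 1 to $\mathbf e_2$ and $\mathbf e_3$, we get

$$\gamma_0^*(T)^2\le|T\mathbf e_1|/|T\mathbf e_3|\le\gamma(T)^2 .$$

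No transformation gives a positive margin, even for $R=1$.

**Example 3.** For $k\ge2$, consider two chains with outputs $x_1$ and $\xi_1$:

$$\begin{aligned}&\dot x_1=x_2+R\sin\xi_1,&&\dot x_2=x_3,&&\dot x_3=R\sin\xi_k,\\&\dot\xi_1=\xi_2+R\sin x_2,&&\dot\xi_i=\xi_{i+1}\ \ (1<i<k),&&\dot\xi_k=0 .\end{aligned}$$

*This system is scalable if and only if $k\le6$.*

Let $k\le6$. Give $x$ the weights $(0,\frac74,5)$ and $\xi_i$ the weight $i-\frac18$. Then (C3) holds, and the second chain is covered by Remark 2. The first chain satisfies (C1), and

$$N_0(t)=\max\{-\tfrac74,\ 2t-\tfrac{27}4\},\qquad N_1(t)=\max\{-\tfrac72,\ t-\tfrac{27}4\}.$$

So (C2) holds for it, with equality at $t=5/2$. Hence $\gamma_0^*(T_\kappa)\ge c\kappa$ for the whole system, which is scalable.

Conversely, take any basis and weights satisfying (C1)–(C3). Let $\mathbf e_i$ and $\mathbf e_i'$ be the original unit vectors of the two chains, and put $\rho_i=r(\mathbf e_i)$. By (C3), $r(Jx)>r(x)-1$ for $x\neq0$ and $J$ in the span of $\mathcal J$. Therefore

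$$\rho_1>r(\mathbf e_1')-1,\qquad r(\mathbf e_1')>\rho_2-1,\qquad\rho_3>r(\mathbf e_k')-1 .$$

Since $r(\mathbf e_k')\ge r(\mathbf e_1')+k-1$ by (C1), it follows that

$$\rho_2-\rho_1<2,\qquad\rho_3-\rho_2>k-3.\tag{17}$$

In particular, equal steps are impossible for $k=5$ and $k=6$.

Let $k\ge7$. Put $t=(\rho_3-\rho_1)/2$, $\omega=\kappa^t$ and $x=\mathbf e_2+\omega\mathbf e_3$. By (17), $t-\rho_3<-\rho_2$, so $|T_\kappa x|\asymp\kappa^{-\rho_2}$. On the other hand,

$$|T_\kappa(\omega I-A)x|=|T_\kappa(\omega^2\mathbf e_3-\mathbf e_1)|=O(\kappa^{-\rho_1}).$$

Lemma 1 gives $\rho_2-\rho_1\ge(t+1)/2$. This means $\rho_3-\rho_2\le3(\rho_2-\rho_1)-2<4$, which contradicts (17).

For every $k$, the weights $(0,1,k)$ for $x$ and $i-\frac12$ for $\xi_i$ satisfy (C1) and (C3). Condition (C2) therefore cannot be dropped from Theorem 2.

## 7 Conclusions

For globally Lipschitz systems, linear changes of coordinates make the LMI of [1] succeed at every size of the nonlinearity and every decay rate exactly when (C1)–(C3) hold in some basis. Diagonal scalings in that basis are then enough. On the strictly larger class of systems of finite depth $\ell$, a constant gain achieves attenuation $O(R^{E_\ell})$, and no observer improves this exponent in the worst case. We have not treated nonlinear transformations, nor the complexity of finding the basis and weights.

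## References

[1] M. Abbaszadeh and H. J. Marquez, "Robust $H_\infty$ filter design for Lipschitz nonlinear systems via multiobjective optimization," arXiv:1010.0696, 2010.

[2] F. E. Thau, "Observing the state of non-linear dynamic systems," *Int. J. Control*, vol. 17, 1973.

[3] S. Raghavan and J. K. Hedrick, "Observer design for a class of nonlinear systems," *Int. J. Control*, vol. 59, 1994.

[4] R. Rajamani, "Observers for Lipschitz nonlinear systems," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[5] R. Rajamani and Y. M. Cho, "Existence and design of observers for nonlinear systems: relation to distance to unobservability," *Int. J. Control*, vol. 69, 1998.

[6] A. Zemouche and M. Boutayeb, "On LMI conditions to design observers for Lipschitz nonlinear systems," *Automatica*, vol. 49, 2013.

[7] J. P. Gauthier, H. Hammouri and S. Othman, "A simple observer for nonlinear systems: applications to bioreactors," *IEEE Trans. Automat. Control*, vol. 37, 1992.

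[8] G. Bornard and H. Hammouri, "A high gain observer for a class of uniformly observable systems," *Proc. 30th IEEE Conf. Decision and Control*, 1991.

[9] H. Shim, Y. I. Son and J. H. Seo, "Semi-global observer for multi-output nonlinear systems," *Systems Control Lett.*, vol. 42, 2001.

[10] H. Hammouri, G. Bornard and K. Busawon, "High gain observer for structured multi-output nonlinear systems," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[11] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," arXiv:1508.00476, 2015.

[12] J. L. Willems and J. C. Willems, "Robust stabilization of uncertain systems," *SIAM J. Control Optim.*, vol. 21, 1983.

[13] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[14] D. Astolfi and L. Marconi, "A high-gain nonlinear observer with limited gain power," arXiv:1501.04330, 2015.

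[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[16] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[17] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[18] V. Balakrishnan and L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[19] D. L. Russell and G. Weiss, "A general necessary condition for exact observability," *SIAM J. Control Optim.*, vol. 32, 1994.

[20] D. Mumford, J. Fogarty and F. Kirwan, *Geometric Invariant Theory*, 3rd ed. Springer, 1994.
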